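# Short Convergence Proofs for H-nobs: One Screening Inequality and One Extremal Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

H-nobs, due to Zhou, Xu, Wang and Tian, minimizes a fairness-aware objective by distributed gradient descent and resists Byzantine users by discarding the longest gradients. Its main result consists of three convergence theorems, for nonconvex, convex and strongly convex objectives. We give a simpler, self-contained proof of this result with no loss in any constant. The nonconvex case keeps its standard short argument, and the two longer proofs are replaced. In the convex case, we read the last-iterate bound off the single iteration that maximizes $t$ times the optimality gap, without induction, summation or contradiction. In the strongly convex case, we compare the screened gradient with the vector that would reach the minimizer in one step. This shortens the argument and also improves the rate, the error and the admissible Byzantine percentage.

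## 1 Introduction

In distributed learning, a server trains a model from gradients reported by its users, some of whom may be Byzantine and report anything. Norm-based screening (NBS) defends against them by averaging only the shortest reports. Zhou, Xu, Wang and Tian [1] combine NBS with a fairness-aware objective and prove that the resulting algorithm, H-nobs, converges up to an error governed by data heterogeneity. We revisit their analysis through three questions.

The first question is "*How much of the trajectory must be examined to bound the last iterate?*" Under attack the loss need not decrease. The convex proof in [1] therefore has two separate parts, each running over many iterations. One sums reciprocals of optimality gaps when all gradients are large. The other shows, by contradiction and backward induction, that the gap stays small once some gradient is small. We show that one well-chosen iteration suffices.

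The second question is "*With which vector should the screened gradient be compared?*" The usual choice is the true gradient. One then analyzes an exact step, adds the aggregation error, and converts the gradient norm in that error into a distance. For a bound on the distance to the minimizer, it is more direct to compare with the step that lands on the minimizer.

The third question is "*Does the shorter argument cost anything?*" It does not. The first two bounds are recovered exactly, and the third becomes stronger.

**Our contributions.**

- We prove the convex theorem by a discrete maximum principle, which replaces both parts of the original proof.
- We prove a sharper strongly convex theorem by changing the reference vector in the screening inequality.
- We include every supporting estimate, so that all three theorems rest only on elementary inequalities and the first-order descriptions of smoothness and convexity.

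## 2 Related work

### 2.1 Norm-based screening

Filtering gradients by norm was studied by Gupta and Vaidya [3] and by Ghosh et al. [4]. The closest work to ours is [1], together with its predecessor [2], which has three theorems of the same form. The screening inequality with an arbitrary reference vector appears in [2, Theorem 1] and [1, Appendix A]. Our Lemma 1 is a form of it, and our proof condenses theirs. Both papers take the reference vector to be the true gradient.

### 2.2 Gradient descent with inexact gradients

With that choice, H-nobs becomes gradient descent with relative and additive errors. Such methods are analyzed in [5, 6], and Gaucher, Dieuleveut and Hendrikx [7] develop this reduction for Byzantine learning in general. The descent estimate behind Theorem 1 is standard in this literature, and we claim no novelty for it. The reduction alone cannot give our Theorem 3 (see Section 4.3).

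For convex objectives, summing reciprocal gaps is classical [8]. Tappenden, Richtárik and Gondzio [9] handle perturbed recursions by thresholding, assuming that the gaps are nonincreasing. Sangsiri and Tao [10] treat additive errors by splitting the run at the first small reported gradient. We instead borrow a device from parabolic equations: Li and Yau [11] prove bounds of order $1/t$ by examining a maximum of $t$ times the quantity of interest. We are not aware of an earlier use of this device for the present problem.

The four-point polarization in Appendix D is also a known technique. Compare the proof of the Baillon–Haddad theorem by Wachsmuth and Wachsmuth [12].

## 3 Framework

### 3.1 Basic setting

**Objective.** There are $m$ users with differentiable objectives $H_i:\mathbb R^d\to\mathbb R$. Their average $H=\frac1m\sum_i H_i$ has a global minimizer $\theta^*$. Fairness enters only through the choice of the $H_i$. All norms are Euclidean.

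**Byzantine attack.** A set $\mathcal B$ of $\alpha m$ users is Byzantine, and the other users are honest.

### 3.2 The algorithm

Fix a screening percentage $\beta\in[\alpha,1)$ with $\beta m$ an integer, a learning rate $\eta$, an initial model $\theta_0$ and a horizon $T\ge1$.

**Algorithm 1** (H-nobs [1]). For $t=0,\dots,T-1$:

1. Each honest user reports $g_i=\nabla H_i(\theta_t)$. Each Byzantine user reports an arbitrary vector $g_i$.
2. The server forms the index set $\mathcal U$ of the $(1-\beta)m$ shortest reports, breaking ties arbitrarily.
3. It sets $G_t=\frac1{|\mathcal U|}\sum_{i\in\mathcal U}g_i$ and $\theta_{t+1}=\theta_t-\eta G_t$.

Throughout, we write
$$h_t=\nabla H(\theta_t),\qquad \Delta_t=H(\theta_t)-H(\theta^*)\ge0,\qquad C=\frac{2\alpha}{1-\beta}.$$

## 4 Convergence analysis

We first list the assumptions and the screening inequality, then state the three theorems, and finally compare our proofs with the earlier ones. Assumptions and theorems are numbered as in [1].

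### 4.1 Preliminaries

Let $R(y,z)=H(y)-H(z)-\langle\nabla H(z),y-z\rangle$ denote the first-order remainder.

**Assumption 1.** *For all $i$ and $t$, $\|\nabla H_i(\theta_t)-h_t\|\le\sigma$.*

**Assumption 2.** *$H$ is $L$-smooth. In particular, $R(y,z)\le\frac L2\|y-z\|^2$ for all $y,z$.*

The following lemma, proved in Appendix A, is all that we need about NBS.

**Lemma 1.** *Under Assumption 1, every $S\in\mathbb R^d$ satisfies*
$$\|G_t-S\|\le C\|S\|+\|h_t-S\|+\sigma.\tag{1}$$

Theorems 1 and 2 use $S=h_t$, while Theorem 3 uses $S=(\theta_t-\theta^*)/\eta$.

### 4.2 Main theorems

**Nonconvex losses.** Without convexity, the guarantee concerns the average squared gradient norm. The proof is in Appendix B.

**Theorem 1.** *Let Assumptions 1–2 hold, let $\eta=1/L$, and let $r>0$ satisfy $(1+r)C^2<1$. Then*
$$\frac1T\sum_{t=0}^{T-1}\|h_t\|^2\le\frac{2L\Delta_0}{(1-(1+r)C^2)T}+\frac{(1+1/r)\sigma^2}{1-(1+r)C^2}.\tag{2}$$

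The condition on $r$ is the condition $0<r<(\frac{1-\beta}{2\alpha})^2-1$ of [1], and it implies $\alpha<\frac13$.

**Convex losses.** Two further assumptions give a bound on the final loss. The proof is in Appendix C.

**Assumption 3.** *$H$ is convex.*

**Assumption 4.** *For some $k$, $\|\theta_t-\theta^*\|\le D:=k\|\theta_0-\theta^*\|$ whenever $0\le t\le T-1$.*

**Theorem 2.** *Let Assumptions 1–4 hold, and take $\eta$ and $r$ as in Theorem 1. Then*
$$\Delta_T\le\max\left\{\frac{4LD^2}{(1-(1+r)C^2)T},\ \sqrt{\frac{2(1+1/r)}{1-(1+r)C^2}}\,D\sigma+\frac{(1+1/r)\sigma^2}{2L}\right\}.\tag{3}$$

**Strongly convex losses.** Here the guarantee concerns the distance to $\theta^*$. The proof is in Appendix D.

**Assumption 5.** *$H$ is $\lambda$-strongly convex with $0<\lambda\le L$, that is, $R(y,z)\ge\frac\lambda2\|y-z\|^2$ for all $y,z$.*

**Theorem 3.** *Let Assumptions 1, 2 and 5 hold, let $\eta=\frac2{L+\lambda}$, and suppose that $C<\frac{2\lambda}{L+\lambda}$. Then*
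$$\|\theta_T-\theta^*\|\le\left(C+\frac{L-\lambda}{L+\lambda}\right)^T\|\theta_0-\theta^*\|+\frac{\sigma}{\lambda-\frac{L+\lambda}2C}.\tag{4}$$
*In particular, if $C<\lambda/L$, then the bound of [1, Theorem 3] holds:*
$$\|\theta_T-\theta^*\|\le\left(\frac{2LC+L-\lambda}{L+\lambda}\right)^T\|\theta_0-\theta^*\|+\frac{\sigma}{\lambda-LC}.\tag{5}$$

**Observations.** When $\alpha>0$ and $L>\lambda$, both the contraction factor and the coefficient of $\sigma$ are strictly smaller in (4) than in (5). For $\beta=\alpha$, the admissible range grows from $\alpha<\frac1{1+2L/\lambda}$ to $\alpha<\frac1{2+L/\lambda}$, which is nearly twice as large for ill-conditioned objectives.

### 4.3 Discussion

**The hypothesis of (5).** The statement in [1] displays the condition $\alpha<\frac1{1+2L/\lambda}$, while its proof explicitly requires $C<\lambda/L$ [1, end of Appendix D]. The two agree when $\beta=\alpha$. For larger $\beta$, the latter is the necessary reading. Indeed, (5) is undefined at $C=\lambda/L$, and for $C>\lambda/L$ its right side is negative whenever $\sigma>0$ and $\theta_0=\theta^*$.

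**What has been removed.** The convex proof in [1] occupies its displays (12)–(28). It uses a dichotomy on the entire trajectory, a reciprocal transformation, a telescoping sum, and a backward induction inside a proof by contradiction. Appendix C needs none of these. Maximality gives one quadratic inequality for one gradient norm, and the two entries in (3) correspond to which term of that inequality dominates. Since we never divide by a gap or by $D$, degenerate cases need no separate treatment.

The strongly convex proof in [1] occupies its displays (29)–(38) and quotes the co-coercivity inequality for strongly convex functions. Appendix D needs neither that quoted result nor a separate bound on $\|h_t\|$. It consists of one identity and one application of (1).

**The advantage of a free reference vector.** The inexact-gradient viewpoint retains only the estimate $\|G_t-h_t\|\le C\|h_t\|+\sigma$. For $H(\theta)=\frac L2\theta^2$ and $\sigma=0$, this estimate permits $G_t=(1+C)h_t$, which attains the factor in (5) exactly. No argument based on that estimate alone can therefore give (4) when $\alpha>0$ and $L>\lambda$. However, NBS never outputs a vector longer than every honest report, and leaving $S$ free in (1) retains this information.

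## 5 Conclusion

The three convergence guarantees of H-nobs follow from one screening inequality used with two reference vectors. The true gradient gives a descent estimate, which is averaged in the nonconvex case and evaluated at one extremal iteration in the convex case. The step to the minimizer gives the strongly convex guarantee with improved constants.

# Appendices

## A Proof of Lemma 1

Put $\rho=\|h_t-S\|+\sigma$. Every honest report lies within $\rho$ of $S$, and so has norm at most $\|S\|+\rho$. There are at least $|\mathcal U|$ honest reports, so the $|\mathcal U|$ shortest reports obey the same norm bound. Hence
$$\|g_i-S\|\le\rho+2\|S\|\,\mathbf 1_{\{i\in\mathcal B\}}\qquad\text{for all }i\in\mathcal U.$$
Averaging over $\mathcal U$ gives (1), because $2|\mathcal B|/|\mathcal U|=C$. ∎

## B Proof of Theorem 1

Put $A=\frac{1-(1+r)C^2}{2L}>0$ and $B=\frac{(1+1/r)\sigma^2}{2L}$. We apply smoothness, then (1) with $S=h_t$, and then $(a+b)^2\le(1+r)a^2+(1+1/r)b^2$:
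$$\Delta_{t+1}-\Delta_t\le\frac{\|G_t-h_t\|^2-\|h_t\|^2}{2L}\le\frac{(C\|h_t\|+\sigma)^2-\|h_t\|^2}{2L}\le B-A\|h_t\|^2.\tag{6}$$
Summing over $t<T$ and using $\Delta_T\ge0$ gives $A\sum_{t<T}\|h_t\|^2\le\Delta_0+TB$, which is (2). ∎

## C Proof of Theorem 2

Choose $s\in\{1,\dots,T\}$ that maximizes $s\Delta_s$, and put $\gamma=\|h_{s-1}\|$. Convexity and Assumption 4 give $\Delta_{s-1}\le\langle h_{s-1},\theta_{s-1}-\theta^*\rangle\le D\gamma$.

By maximality, $T\Delta_T\le s\Delta_s$ and $(s-1)\Delta_{s-1}\le s\Delta_s$, the latter being trivial if $s=1$. Combined with (6) at $t=s-1$, these two inequalities give, respectively,
$$\Delta_T\le\frac sT\Delta_s\le\frac sT\left(D\gamma+B-A\gamma^2\right),\tag{7}$$
$$A\gamma^2-B\le\Delta_{s-1}-\Delta_s\le\frac{\Delta_{s-1}}s\le\frac{D\gamma}s.\tag{8}$$

If $A\gamma^2\le2B$, then (7) gives $\Delta_T\le D\gamma+B\le D\sqrt{2B/A}+B$.

Otherwise, (8) gives $0<A\gamma^2/2\le D\gamma/s$, so $s\gamma\le2D/A$. Then (7) gives $\Delta_T\le sD\gamma/T\le2D^2/(AT)$.

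These two bounds are the two entries in (3). ∎

## D Proof of Theorem 3

Fix $t$, and put $x=\theta_t-\theta^*$ and $S=x/\eta=\frac{L+\lambda}2x$. For any $u$ with $\|u\|=\|x\|$, let $p_\pm=\theta^*+\frac{x\pm u}2=\theta_t-\frac{x\mp u}2$. Since $\nabla H(\theta^*)=0$, the definition of $R$ and Assumptions 2 and 5 give
$$\begin{aligned}
\langle h_t,u\rangle&=R(p_+,\theta^*)+R(p_-,\theta_t)-R(p_-,\theta^*)-R(p_+,\theta_t)\\
&\le\frac L4\|x+u\|^2-\frac\lambda4\|x-u\|^2=\langle S,u\rangle+\frac{L-\lambda}2\|x\|^2.
\end{aligned}$$
Maximizing $\langle h_t-S,u\rangle$ over such $u$ yields $\|h_t-S\|\le\frac{L-\lambda}2\|x\|$. (If $x=0$, both sides vanish.) Now (1) gives
$$\|\theta_{t+1}-\theta^*\|=\eta\|G_t-S\|\le q\|\theta_t-\theta^*\|+\eta\sigma,\qquad q=C+\frac{L-\lambda}{L+\lambda}.\tag{9}$$
Since $q\ge0$ and $1-q=\eta\left(\lambda-\frac{L+\lambda}2C\right)>0$, iterating (9) proves (4). When $C<\lambda/L$, the inequality $L+\lambda\le2L$ shows that (4) applies and that each of its terms is at most the corresponding term of (5). ∎
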